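# Local Dissipativity Analysis Can Require Exponentially Many Simplices

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous piecewise affine (CPA) storage functions reduce the dissipativity analysis of a nonlinear system to convex optimization over a triangulation. We determine how large that triangulation may have to be. For every $n\ge3$, we construct a polynomial, control affine system with $n$ states that is exponentially stable on bounded sets and has $\mathcal L_2$ gain one. Any CPA storage function certifying the squared gain $1+\delta$ on the ball of radius four needs at least $(10^{-7}e^{1/(1000\delta)})^{n-2}$ simplices, however they are placed. A quadratic piece inside the unit ball does not help, and polynomial storage functions need degree exponential in $1/\delta$. For a second, nine-state system, every storage function of this accuracy oscillates exponentially often.

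We also prove a converse for $\mathcal C^2$ control affine systems with a Hurwitz linearization and a QSR supply rate with $\mathbf Q\preceq0$. Suppose a bounded, possibly discontinuous storage function vanishes at the origin and has strictness margin $\delta$ on a neighborhood of the region. Then a combined quadratic and CPA storage function with $\exp(O(1/\delta))$ simplices exists. For the first family, the best gain error achievable with $N$ simplices therefore has exact order $n/\log N$ as $N\to\infty$.

## 1 Introduction

Input-output (IO) stability theory certifies a network from coarse descriptions of its subsystems, such as gains, passivity indices and conic sectors. Each description is a dissipation inequality, established by exhibiting a storage function [1,2]. Conservatism in a subsystem's description carries over to the network, so tight descriptions are valuable. How complicated must a storage function be to give one?

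For linear systems, quadratic storage functions suffice. For nonlinear systems, a richer form must be chosen, such as the polynomials of sum of squares programming [3]. Building on CPA Lyapunov functions [4], Strong and Bridgeman [5] synthesize storage functions that are quadratic near the origin and CPA elsewhere. Their solution guarantees [5, Section 5] state that finitely many simplices suffice when the system has a $\mathcal C^2$ storage function and is sufficiently strictly dissipative. No bound on that number is given. One might hope that adaptive meshes, sharper error bounds or higher-degree elements would make it polynomial in the inverse accuracy.

Existing results do not decide this. Rosier and Sontag [6] show that a continuous storage function can be smoothed away from the origin at an arbitrarily small cost in gain, but give no size estimate. Convergence rates for polynomial approximations in optimal control [7,8] are upper bounds under regularity assumptions on the value function. Ahmadi and Jungers [9] show that Lyapunov functions have unbounded complexity along a family of switched linear systems.

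The closest work is by Zhao, Zhao and Gan [10]. For a family of systems with at least eight states, they prove that polynomial and rational Lyapunov functions need degree exponential in the ratio of Lipschitz constant to decay rate. They use an exactly reversible internal flow, an intermediate value argument to match radii, and a horseshoe that forces many opposite comparisons between two curves. Our Lemma 6 and Theorem 8 use the same devices, in a setting where the system is fixed and only the requested accuracy varies. Our main lower bound, Theorem 7, rests on a different obstruction. It needs no horseshoe, holds with three states, and has an exponent proportional to the dimension.

### Contributions

Section 3 constructs stable polynomial systems of unit gain whose near-optimal storage functions are almost determined along certain curves. Section 4 derives two lower bounds. Theorem 7 covers continuous piecewise polynomials on arbitrary convex cells, and Theorem 8 covers storage functions of any form. Both concern the dissipation inequality itself, so no improvement of the matrix inequalities used to enforce it can avoid them.

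Section 5 proves an upper bound of the same exponential order. It assumes a Hurwitz linearization, $\mathbf Q\preceq0$, and a bounded strict storage function that vanishes at the origin, in place of a $\mathcal C^2$ one.

### Notation

Norms are Euclidean or induced, $B_r$ is the closed ball of radius $r$ about the origin, and $\mathcal D'\Subset\mathcal D$ means that the closure of $\mathcal D'$ is a compact subset of $\mathcal D$. We write $E=\|x\|^2+\|u\|^2$. The positive constants $c$ and $C$ may change between occurrences and never depend on $\delta$.

## 2 Problem Statement and Background

Consider
$$\dot x=\bar f(x,u):=f(x)+\bar G(x)u,\qquad y=h(x)+\bar J(x)u,\tag{1}$$
where $f,\bar G,h,\bar J\in\mathcal C^2(\mathbb R^n)$, $f(0)=0$ and $h(0)=0$. Inputs are locally square integrable. The supply rate $w=y^\top\mathbf Qy+2y^\top\mathbf Su+u^\top\mathbf Ru$ is regarded as a function of $(x,u)$.

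### 2.1 Local Dissipativity

**Definition 1.** A function $V:\mathcal D\to[0,\infty)$ is a *storage function on $\mathcal D$ with margin $\delta\in[0,1]$* if every trajectory that stays in $\mathcal D$ satisfies
$$V(x(T))-V(x(0))\le\int_0^T(w-\delta E)\,dt.$$
When no margin is mentioned, it is zero.

As in [5], all initial states in the region are allowed. The conditions of [5, Theorems 12 and 13] are designed to produce storage functions in this sense.

The *available storage* on $\mathcal D$ with margin $\delta$ is the supremum of $\int_0^T(\delta E-w)\,dt$ over $T\geq0$ and trajectories in $\mathcal D$ from a given state.

**Lemma 2.** If $V$ is a storage function with margin $\delta$ on an open set, then the available storage is also one. It is at most $V$ and is lower semicontinuous.

**PROOF.** The first two claims are [1, Theorem 1], and follow by concatenating trajectories and using $V\ge0$. A trajectory in an open set persists under small changes of its initial state, and its integral varies continuously. This gives lower semicontinuity. ∎

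For $x$ in a bounded set, $\|y\|\le C(\|x\|+\|u\|)$, and hence
$$\|\partial_x(w-\delta E)\|\le C(\|x\|+\|u\|+\|u\|^2).\tag{2}$$

**Lemma 3.** Let $V\ge0$ be locally Lipschitz with constant $L\ge1$ on a bounded open set. Suppose that, for almost every $x$ and all $u$,
$$\nabla V^\top\bar f\le w-\delta E.\tag{3}$$
Let $V_\ell$ be its mollification at radius $\ell$. At distance more than $\ell$ from the boundary, $|V_\ell-V|\le L\ell$, $\|\nabla^2V_\ell\|\le CL/\ell$, and
$$\nabla V_\ell^\top\bar f\le w-\delta E+CL\ell(1+\|u\|^2).$$
Moreover, $V$ is a storage function with margin $\delta$.

**PROOF.** The first two bounds are standard. For the third, average (3) and use (2) together with $\|\partial_x\bar f\|\le C(1+\|u\|)$. Integrating along a trajectory and letting $\ell\to0$ proves the last claim. ∎

### 2.2 Piecewise Affine and Polynomial Functions

**Definition 4.** A *combined function with $N$ simplices* is a continuous function built as in [5, Theorem 13] from a positive definite quadratic $V_P$ and a CPA function $V_C$ on $N$ simplices. It equals $V_P$ on a neighborhood of the origin within $B_\epsilon$, equals $\min(V_P,V_C)$ on the rest of $B_\epsilon$, and equals $V_C$ outside $B_\epsilon$. We require $\epsilon\le1$.

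We use Markov's inequality [11]: a polynomial $q$ of degree at most $d$ satisfies $\max_{[0,1]}|q'|\le2d^2\max_{[0,1]}|q|$.

## 3 Bounds for storage function comparison

### 3.1 Systems with Unit Gain

Let $\psi:\mathbb R^k\to\mathbb R$ and $F:\mathbb R^k\to\mathbb R^k$ be homogeneous polynomials of degrees $\nu$ and $\nu+1$, where $1\le\nu\le4$ and $\xi^\top F(\xi)=0$. Let $\Phi_s$ be the flow of $F$ on the unit sphere. Assume that
$$\int_{-\infty}^{\infty}|\psi(\Phi_s\omega)|\,ds\le4\pi\quad\text{whenever }\|\omega\|=1.\tag{4}$$
With $\kappa=1/100$, consider
$$\begin{aligned}\kappa^2\dot v&=-v+\kappa\psi(\xi)+u_0,\\ \dot\xi&=(2v^2-1-\|\xi\|^2)\xi+vF(\xi),\\ \dot\zeta&=-\zeta+u_1,\end{aligned}\qquad u=(u_0,u_1),\quad y=(v,\zeta).\tag{5}$$
Here $v$ is a scalar, and $\zeta$ is a vector that may be absent. The supply rate for the squared gain $1+\delta$ is
$$w_\delta=(1+\delta)\|u\|^2-\|y\|^2.$$

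The set $\xi=0$ and its complement are invariant. On the complement, homogeneity gives
$$\frac{\xi(t)}{\|\xi(t)\|}=\Phi_{s(t)}\frac{\xi(0)}{\|\xi(0)\|},\qquad s(t)=\int_0^tv\|\xi\|^\nu\,dt'.\tag{6}$$
Thus the input can move the direction of $\xi$ either way along an orbit of $F$, but never off that orbit.

**Lemma 5.** System (5) has $\mathcal L_2$ gain one. Its linearization is Hurwitz, and its unforced dynamics are exponentially stable on bounded sets. On any bounded set and for $0<\delta\le1$, the supply rate $w_\delta$ admits a storage function with margin $c\delta$ that vanishes at the origin and is bounded independently of $\delta$.

**PROOF.** Let $A(0)=0$ and, for $\xi\neq0$, let
$$A(\xi)=4\pi+\int_0^\infty\psi\big(\Phi_s(\xi/\|\xi\|)\big)\,ds\in[0,8\pi].$$
By (6), $\frac{d}{dt}A(\xi)=-v\psi(\xi)$. Hence $W=\kappa^2v^2+\|\zeta\|^2+2\kappa A(\xi)$ satisfies
$$\dot W=2y^\top(u-y)\le\|u\|^2-\|y\|^2.\tag{7}$$
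This bounds $v$ and $\zeta$, and then $\xi$, on finite time intervals. It also shows that the gain is at most one. A constant input applied at the origin gives $y\to u$, so the gain equals one.

The linearization has eigenvalues $-\kappa^{-2}$ and $-1$. When $u=0$, (7) gives $2\int_0^\infty v^2dt\le W_0$, where $W_0$ is the initial value of $W$. Therefore $\|\xi(t)\|\le e^{W_0-t}\|\xi(0)\|$. Exponential decay of $v$ and $\zeta$ follows from (5).

On a set where $\|\xi\|^2\le\rho$, the function $W'=\|\xi\|^2+(4\rho+1)W$ satisfies
$$\dot W'\le(4\rho+1)\|u\|^2-\|(v,\xi,\zeta)\|^2.$$
With $\delta'=\delta/(4\rho+2)$, the function $W+\delta'W'$ is thus a storage function for $w_\delta$ with margin $\delta'$. ∎

### 3.2 Comparison Along an Orbit

Let $\mathcal K=\{|v|\le2,\ \|\xi\|\le1.1,\ \|\zeta\|\le0.1\}$.

**Lemma 6.** Let $\delta\ge0$, let $V$ be any storage function for (5) and $w_\delta$ on $\mathcal K$, and set $U=V/(2\kappa)$. Let $\omega$ be a unit vector along whose orbit $|\psi|\le1$ and $\int|\psi|\,ds\le\pi$. Suppose that $|s|\ge1$ and $\delta|s|\le1/500$. If $|\log r_a|$, $|\log r_b|$, $\|\zeta_a\|$ and $\|\zeta_b\|$ are at most $\kappa^2$, then
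$$\big|U(0,r_b\Phi_s\omega,\zeta_b)-U(0,r_a\omega,\zeta_a)+I\big|\le0.45,\qquad I:=\int_0^s\psi(\Phi_\tau\omega)\,d\tau.$$

The proof steers between the two states in both directions while dissipating very little. The extra supply in $w_\delta$ accumulates at a rate of order $\delta$, so the estimate survives for a time of order $1/\delta$.

**PROOF.** We construct a trajectory in $\mathcal K$ from the first state to the second with
$$\int w_\delta\,dt\le-2\kappa I+30\kappa^2+3\delta|s|.\tag{8}$$
Dividing by $2\kappa$ gives one side of the claim. Exchanging the states replaces $(s,I)$ by $(-s,-I)$ and gives the other side. We take $s\ge1$. For $s\le-1$, the same construction applies with the sign of $v$ reversed.

Let $v$ consist of an initial ramp, a plateau of length $T$ at $v=1$, and a final ramp. Each ramp has two linear pieces of duration $\kappa^2$. The initial ramp passes through the values $0,\bar v_a,1$, and the final ramp through $1,\bar v_b,0$, where $\bar v_a,\bar v_b\in[0,2]$.

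We have $\frac d{dt}\log\|\xi\|=2v^2-1-\|\xi\|^2$, which has magnitude at most $7$ while $\|\xi\|^2\le2$. A ramp starting with $|\log\|\xi\||\le\kappa^2$ therefore keeps $\|\xi\|\le1.01$. If its middle value is $0$, the increment of $\log\|\xi\|$ is at most $(\frac23-2)\kappa^2<-\kappa^2$. If its middle value is $2$, the increment is at least $(\frac{22}3-6)\kappa^2>\kappa^2$.

By the intermediate value theorem, $\bar v_a$ can be chosen to take $\|\xi\|$ from $r_a$ to $1$, and $\bar v_b$ to take it from $1$ to $r_b$. On the plateau, $\|\xi\|=1$. The ramps contribute some $s_0\in[0,10^{-3}]$ to the integral in (6), and we set $T=s-s_0$. The total duration then lies in $[1/2,2s]$. Move $\zeta$ linearly from $\zeta_a$ to $\zeta_b$ over that duration.

This motion is produced by the input $u=y+e$, where $e=(\kappa^2\dot v-\kappa\psi,\dot\zeta)$. The construction gives $\int\dot v^2\le10/\kappa^2$, $\int\psi^2\le4$ and $\int\|\dot\zeta\|^2\le8\kappa^4$. Hence $\int\|e\|^2\le29\kappa^2$. By (6), $\int v\psi\,dt=I$, so
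$$\int(\|u\|^2-\|y\|^2)=-2\kappa I+\|\zeta_b\|^2-\|\zeta_a\|^2+\int\|e\|^2\le-2\kappa I+30\kappa^2.$$
Finally, $\int\|u\|^2\le2(s+16\kappa^2+2s\kappa^4)+58\kappa^2\le3s$. This proves (8). ∎

## 4 Lower bounds for local dissipativity analysis

### 4.1 Triangulations

For $n\ge3$, take $\xi\in\mathbb R^2$, $\zeta\in\mathbb R^{n-3}$ and
$$F(\xi)=\xi_1(-\xi_2,\xi_1),\qquad\psi(\xi)=\xi_1.$$
On the unit circle, the polar angle obeys $\vartheta'=\cos\vartheta=\psi$. It is monotone and cannot cross $\pm\pi/2$, so $\int|\psi|\,ds\le\pi$ on every orbit.

Let $\mathcal G_n$ be system (5) written in the coordinates
$$x=(v,x_1,\tilde x),\qquad\tilde x=(\xi_2,\zeta)\in\mathbb R^{n-2},\qquad x_1=\xi_1+\|\tilde x\|^2.$$
This change of coordinates has a polynomial inverse and is tangent to the identity at the origin. Thus $\mathcal G_n$ is a polynomial system of the form (1), of degree six, and Lemma 5 applies to it. The image of $\mathcal K$ lies in the interior of $B_4$. The system $\mathcal G_3$ has one input and one output.

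**Theorem 7.** Let $n\ge3$, $d\ge1$ and $\delta>0$. Let $V$ be a continuous storage function for $\mathcal G_n$ and $w_\delta$ on $B_4$. Suppose that $B_4\setminus B_1$ is covered by $N$ convex cells, and that on the part of each cell in $B_4\setminus B_1$, $V$ is a polynomial of degree at most $d$. Then
$$N\ge\left(\frac{10^{-7}}{d^2}\,e^{1/(1000\delta)}\right)^{n-2}.\tag{9}$$

The case $d=1$ includes all CPA and combined functions. The case $N=1$ shows that a polynomial storage function has degree at least $10^{-7/2}e^{1/(2000\delta)}$.

By Lemma 6, $U$ drops by about $\pi$ along each half of the circle as $\vartheta$ increases. It must recover this loss inside an exponentially thin layer about the paraboloid $x_1=\|\tilde x\|^2$. Convex cells that resolve such a layer must be small, as in the approximation of smooth convex bodies by polytopes [12].

**PROOF.** Let $r=10^{-5}$ and $\eta=3e^{-1/(500\delta)}$. We may assume $\eta\le r$, since otherwise the right side of (9) is below one. Define the convex sets
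$$\mathcal C_\pm=\{v=0,\ |x_1-1|\le4r,\ \|\tilde x\mp(1,0,\dots,0)\|\le r\}\subset B_4\setminus B_1.$$
On $\mathcal C_\pm$ we have $|\xi_1|\le7r$, $|\log\|\xi\||\le2r$ and $\|\zeta\|\le r$. The polar angle of $\xi$ is within $8r$ of $\pm\pi/2$.

*Step 1: a forced jump.* Let $U_0$ and $U_\pi$ be the values of $U=V/(2\kappa)$ at $\xi=(1,0)$ and $\xi=(-1,0)$, with $v=0$ and $\zeta=0$. Along the orbits of these two points, $|\cos\vartheta(s)|=\operatorname{sech}s\le2e^{-|s|}$ and $I=\vartheta(s)-\vartheta(0)$. The direction of any point of $\mathcal C_\pm$ with $|\xi_1|\ge\eta$ is therefore reached at a time satisfying $1\le|s|\le1/(500\delta)$. Lemma 6 gives, on $\mathcal C_\pm$,
$$|U-(U_0\mp\tfrac\pi2)|\le\tfrac12\ \text{ if }\xi_1\ge\eta,\qquad|U-(U_\pi\pm\tfrac\pi2)|\le\tfrac12\ \text{ if }\xi_1\le-\eta.$$
The two levels differ by $U_0-U_\pi\mp\pi$. For at least one sign, this difference has magnitude at least $\pi$. Call the corresponding set $\mathcal C$. An affine function $q$ of $U$ sends the two levels to $\pm1$ and satisfies
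$$|q-\operatorname{sign}\xi_1|\le\tfrac13\quad\text{on }\mathcal C\cap\{|\xi_1|\ge\eta\}.\tag{10}$$

*Step 2: zeros in one cell are close.* Take two zeros of $q$ in $\mathcal C$ that belong to the same cell. Let $D$ be the distance between their $\tilde x$ coordinates. We claim that $D\le23d^2\sqrt\eta$.

Suppose otherwise, and parameterize the segment between them by $t\in[0,1]$. Along it, $\xi_1=x_1-\|\tilde x\|^2$ is quadratic in $t$ with leading coefficient $-D^2$. On any subinterval of length $\mu=1/(8d^2)$, its second difference at the endpoints and midpoint has magnitude $D^2\mu^2/2>4\eta$. Every such subinterval therefore contains a point with $|\xi_1|\ge\eta$. At that point, (10) gives $\frac23\le|q|\le\frac43$.

On the segment, $q$ is a polynomial of degree at most $d$. Let $\bar q$ be the maximum of $|q|$ there. By Markov's inequality, $q$ varies by at most $\bar q/4$ on a subinterval of length $\mu$. Hence $\bar q\le\frac43+\bar q/4$, so $\bar q\le\frac{16}9$. It follows that $|q(0)|\ge\frac23-\frac49>0$, a contradiction.

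*Step 3: counting cells.* Fix any $\tilde x$ in the ball of radius $r$ that defines $\mathcal C$. Then $\xi_1\ge r\ge\eta$ at $x_1=1+4r$, and $\xi_1\le-\eta$ at $x_1=1-4r$. By (10) and continuity, $q$ vanishes between these points.

By Step 2, this $(n-2)$-dimensional ball is covered by at most $N$ balls of radius $23d^2\sqrt\eta$. Comparing volumes gives $N\ge(r/(23d^2\sqrt\eta))^{n-2}$, which implies (9). ∎

### 4.2 Arbitrary Functional Forms

Theorem 7 uses curvature, so it leaves open the use of curved cells or other coordinates. The next example removes these options.

Omit $\zeta$ and take $\xi=(z_1,\dots,z_4)\in\mathbb C^4\cong\mathbb R^8$. Write $\rho=\|\xi\|^2$ and $4z_j^2=a_j+ib_j$. Let $\psi=a_3a_4$ and $F_j=\frac i2\lambda_jz_j$, where
$$\lambda_1=\frac{\rho^2}{1600}+b_1^2,\quad\lambda_2=\frac{(\rho+a_1)b_3}{10},\quad\lambda_3=\frac{(\rho-a_1)b_2}{10},\quad\lambda_4=\rho a_4.$$
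Here $\nu=4$, and $F$ preserves each $|z_j|$. On the unit sphere with $z_4\ne0$, the angle $\vartheta=\arg z_4^2$ obeys $\vartheta'=a_4=4|z_4|^2\cos\vartheta$. Thus $\int|a_4|\,ds\le\pi$, and (4) follows from $|a_3|\le4$.

Let $\mathcal H$ be the resulting system (5). It has nine states, degree six, one input and one output.

**Theorem 8.** Let $\delta\ge0$, and let $m\ge0$ be an even integer with $63000(2m+1)\delta\le1$. There are two circular arcs, depending only on $m$, with the following property. For every storage function $V$ for $\mathcal H$ and $w_\delta$ on $B_4$, one of the arcs cannot be partitioned into fewer than $3^m/2$ intervals on which $V$ is monotone. No regularity of $V$ is assumed.

**PROOF.** Parameterize an invariant torus of $F$ by $\xi=\frac12(e^{i\phi/2},e^{ip/2},e^{iq/2},e^{i\vartheta/2})$. On it, $\psi=\cos q\cos\vartheta$ and
$$\phi'=\tfrac1{1600}+\sin^2\phi,\quad p'=\tfrac{1+\cos\phi}{10}\sin q,\quad q'=\tfrac{1-\cos\phi}{10}\sin p,\quad\vartheta'=\cos\vartheta.\tag{11}$$
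Fix $\phi(0)=\vartheta(0)=0$. Lemma 13 in Appendix A provides a time $s_m$ with $1\le2s_m\le126(2m+1)$, and two families of $3^m$ disjoint closed intervals $I_i,I_j'\subset[-5,5]$. For every pair $(i,j)$, it gives two solutions with
$$p(\pm s_m)=0,\qquad q(-s_m)\in I_i,\qquad q(s_m)\in I'_j,$$
along which $\int_{-s_m}^{s_m}\psi\,ds$ is respectively above $2$ and below $-2$.

The two arcs are given by $v=0$, $p=0$, $\phi=\phi(\pm s_m)$, $\vartheta=\vartheta(\pm s_m)$ and $q\in[-5,5]$. Let $V_\pm(q)$ be the restrictions of $V$ to them. By Lemma 6, the difference $V_+(\hat q)-V_-(q)$ takes both strict signs on every rectangle $(q,\hat q)\in I_i\times I_j'$.

Number each family from left to right. Suppose that $V_-$ is monotone on the convex hull of $I_i\cup I_{i+1}$, and $V_+$ is monotone on that of $I'_j\cup I'_{j+1}$. Among the four resulting rectangles, there are then two such that every value of the difference on the first is at least every value on the second. This is impossible, because the first contains a negative value and the second a positive one.

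Hence one of $V_\pm$ fails to be monotone on the hull of every consecutive pair in its family. There are $(3^m-1)/2$ disjoint hulls of this kind, and a partition into monotone pieces must cut each of them. It therefore has at least $(3^m+1)/2$ pieces. ∎

**Corollary 9.** There is $c>0$ such that the following hold for every $\delta>0$ and every storage function $V$ for $\mathcal H$ and $w_\delta$ on $B_4$.

1. Suppose the signs of $N\ge1$ polynomials of degree at most $d$, $d\geq1$, partition $B_4$. If $V$ is on each part a ratio of polynomials of degree at most $d$ with nonvanishing denominator, then $Nd^2\ge ce^{c/\delta}$.
2. If $V$ is a ReLU network with $L$ hidden layers of width at most $b$, then $(2b+1)^L\ge ce^{c/\delta}$.

**PROOF.** On a circle, a polynomial of degree $d$ vanishes identically or has at most $2d$ zeros. In the first case, at most $2dN$ points cut an arc into intervals on which $V$ has a single formula. On each interval, the derivative of $V$ vanishes identically or has at most $4d$ zeros. This gives at most $2dN+(2dN+1)(4d+1)\le17Nd^2$ monotone pieces.

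In the second case, we count oscillations as in [13]. Each layer cuts each existing piece at most $2b$ times, and an affine function has at most three monotone pieces on an arc. The total is at most $3(2b+1)^L$.

Apply Theorem 8 with the largest admissible $m$. If none is admissible, both claims hold for small enough $c$. ∎

The first case includes combined functions with any radius $\epsilon$, also after a polynomial change of coordinates of fixed degree.

### 4.3 Other IO Characterizations

By (7), these systems lie in the conic sector $[0,1]$ and are output strictly passive with index one. For $|a|<b$,
$$\frac{b-a}{2b}\left(b^2\|u\|^2-\|y\|^2\right)+(y-au)^\top(y-bu)=\frac{a+b}{2b}\|bu-y\|^2\ge0.$$
A storage function for the sector $[a,b]$ is therefore a positive multiple of one for the gain $b$. Theorems 7 and 8 thus apply to such sectors with $b>1$ and $\delta=b^2-1$. Taking $a=0$ covers the output passivity index $1/b$.

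## 5 Solution guarantees

We now return to the general system (1). Let $\mathcal X$ be compact with the origin in its interior, and let $\mathcal O\supset\mathcal X$ be bounded and open. Assume that the Jacobian $\mathbf J_f$ of $f$ at the origin is Hurwitz, and let $\mathbf H\succ0$ solve $\mathbf H\mathbf J_f+\mathbf J_f^\top\mathbf H=-\mathbf I$.

Choose $\beta>0$ such that $2\|\mathbf H\|\,\|\partial_x\bar f-\mathbf J_f\|\le\beta(\|x\|+\|u\|)$ on the convex hull of $\mathcal O$, and set $\chi=2\beta^2\|\mathbf H^{-1}\|$. Note that $\beta(\|x\|+\|u\|)\le\frac14+2\beta^2E$. Hence, for $x,z\in\mathcal O$ and $e=x-z$ with $\beta\|e\|\le\frac14$,
$$2e^\top\mathbf H\big(\bar f(x,u)-\bar f(z,u)\big)\le-\tfrac12\|e\|^2+\chi E\,e^\top\mathbf He.\tag{12}$$
In Lemma 10 and Theorem 11, constants depend only on the system, the sets, and a bound on the norms of $\mathbf Q,\mathbf S,\mathbf R$.

**Lemma 10.** Let $0\in\mathcal D'\Subset\mathcal D\subseteq\mathcal O$ be open. Let $W\le M$ be a lower semicontinuous storage function on $\mathcal D$ with margin $\delta>0$ and $W(0)=0$. Then there is a function $\tilde W$ on $\mathcal D'$ with Lipschitz constant at most $C\exp(2\chi M/\delta)$ that satisfies (3) with margin $\delta/2$ almost everywhere. Moreover,
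$$0\le\tilde W\le W,\qquad\tilde W(x)\le C\delta^{-1}\exp(4\chi M/\delta)\|x\|^2.$$

Regularization by infimal convolution is classical in control [14]. We use a logarithmic penalty, modeled on the functional of Crippa and De Lellis [15]. Its growth along pairs of trajectories is small, so no modulus of continuity for $W$ is needed.

**PROOF.** Let $\theta=\delta/(4\chi)$, $\tau=c_0\delta$ and $\eta=\tau\exp(-M/(2\theta))$, where $c_0$ is a small constant. Define
$$\Lambda(e)=\theta\log\left(1+\frac{e^\top\mathbf He}{\eta^2}\right),\qquad\tilde W(x)=\inf_{z\in\mathcal D}\big(W(z)+\Lambda(x-z)\big).$$
The Lipschitz constant of $\Lambda$, and thus of $\tilde W$, is at most $C\theta/\eta$. The choices $z=x$ and $z=0$ give the two upper bounds.

Only points with $\Lambda(x-z)\le M$ matter in the infimum. For these, $e=x-z$ satisfies $\eta^2+e^\top\mathbf He\le\tau^2$. For small $c_0$, they form a compact subset of $\mathcal D$ on which (12) holds. In particular, the infimum is attained.

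Let $\tilde W$ be differentiable at $x$, and let $z$ be a minimizer. Apply the same constant input $u$ from both states. By (12), at $t=0$,
$$\frac d{dt}\Lambda(e)\le-\frac{\theta}{2\tau^2}\|e\|^2+\frac\delta4E.$$
Write $g=w-\delta E$. By (2), Young's inequality and $\|e\|\le Cc_0\delta$,
$$g(z,u)\le g(x,u)+\frac\delta4E+\frac C\delta\|e\|^2,$$
with $C$ independent of small $c_0$. Choose $c_0$ so that also $\theta/(2\tau^2)=1/(8\chi c_0^2\delta)\ge C/\delta$. The definition of $\tilde W$ and the storage property of $W$ give
$$\tilde W(x(t))-\tilde W(x)\le\int_0^tg(z(t'),u)\,dt'+\Lambda(e(t))-\Lambda(e(0)).$$
Dividing by $t$ and letting $t\downarrow0$ yields $\nabla\tilde W^\top\bar f\le g(x,u)+\frac\delta2E$. ∎

**Theorem 11.** Let $\mathbf J_f$ be Hurwitz and $\mathbf Q\preceq0$. Suppose that (1) has a storage function $W\le M$ on $\mathcal O$ with margin $\delta\in(0,1]$ and $W(0)=0$. Then it has a combined storage function on $\mathcal X$ with margin $\delta/16$ and at most
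$$C\delta^{-C}\exp(48\,n\chi M/\delta)$$
simplices.

**PROOF.** Fix open sets with $\mathcal X\subset\mathcal O_2\Subset\mathcal O_1\Subset\mathcal O$, and let $Z=\exp(\chi M/\delta)$. By Lemmas 2, 10 and 3, every trajectory in $\mathcal O_1$ satisfies
$$\int_0^T\left(\tfrac\delta2E-w\right)dt\le K\|x(0)\|^2,\qquad K:=C\delta^{-1}Z^4\ge1.\tag{13}$$

*Step 1: the quadratic piece.* Scaling the initial state and input to zero shows that (13) also holds for the linearized system. For that system and fixed $T$, the supremum of the left side over inputs is a quadratic form in $x(0)$. Indeed, it is the bounded, increasing limit of the Schur complements obtained from finite-dimensional input spaces. It is nondecreasing in $T$, because $w\le0$ when $u=0$.

The available storage of the linearization with margin $\delta/2$ is therefore $x^\top\mathbf Px$, with $0\preceq\mathbf P\preceq K\mathbf I$. It satisfies (3) for the linearization with margin $\delta/2$.

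Let $\alpha=c\delta$ and $V_P=x^\top(\mathbf P+\alpha\mathbf I)x$. Restoring the nonlinear terms changes (3) by at most $CK\|x\|E$, and adding $\alpha\|x\|^2$ changes it by at most $C\alpha E$. For small $c$, both $x^\top\mathbf Px$ and $V_P$ thus satisfy (3) with margin $\delta/4$ on $B_{r_0}\subset\mathcal X\cap B_1$, where $r_0=c\delta/K$.

*Step 2: a Lipschitz function below the quadratic.* Let $W_2\le W$ be the available storage on $\mathcal O_1$ with margin $\delta/4$. Consider a trajectory in $\mathcal O_1$ with $\int(\frac\delta4E-w)>0$. By (13), $\int E\le4K\|x(0)\|^2/\delta$. Since $\frac d{dt}\|x\|^2\le CE$, the trajectory stays in $B_{r_0}$ if it starts in $B_\epsilon$, where
$$\epsilon=r_0(1+CK/\delta)^{-1/2}.$$
Step 1 then bounds its integral by $x(0)^\top\mathbf Px(0)$. Hence $W_2\le x^\top\mathbf Px$ on $B_\epsilon$.

Apply Lemma 10 to $W_2$. This gives $W_3\ge0$ on $\mathcal O_2$ with margin $\delta/8$, Lipschitz constant $L=CZ^8\geq1$, and $W_3\le x^\top\mathbf Px$ on $B_\epsilon$.

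*Step 3: the CPA piece.* Set
$$r_1^2=\frac{\alpha\epsilon^2}{8(K+\alpha)},\qquad\ell=\frac{c\,\delta r_1^2}L,\qquad\Delta=\ell^2.$$
Let $\varphi$ be the mollification of $W_3$ at radius $\ell$, plus the constant $\alpha\epsilon^2/2$. Take the grid cubes of side $\Delta$ that meet $\mathcal X$, and divide each into its $n!$ standard simplices. Let $V_C$ interpolate $\varphi$ at the vertices.

On each simplex, $\|\nabla V_C-\nabla\varphi\|\le C\Delta L/\ell=CL\ell$. Also, $E\ge\frac{r_1^2}4(1+\|u\|^2)$ when $\|x\|\ge r_1/2$. For small $c$, Lemma 3 therefore gives
$$\nabla V_C^\top\bar f\le w-\tfrac\delta{16}E\ \text{ for }\|x\|\ge\tfrac{r_1}2,\qquad\left|V_C-W_3-\tfrac{\alpha\epsilon^2}2\right|\le\tfrac{\alpha\epsilon^2}4\ \text{ everywhere}.$$

*Step 4: joining the pieces.* On $B_{r_1}$, we have $V_P\le\alpha\epsilon^2/8<V_C$. On $\|x\|=\epsilon$, we have $V_C\le x^\top\mathbf Px+\frac34\alpha\epsilon^2<V_P$. Define $V=\min(V_P,V_C)$ on $B_\epsilon$ and $V=V_C$ elsewhere. This is a nonnegative combined function satisfying (3) with margin $\delta/16$ almost everywhere on a neighborhood of $\mathcal X$. By Lemma 3, it is a storage function with that margin.

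Up to constants and powers of $\delta$, the quantities $r_0,\epsilon,r_1,\ell,\Delta$ have orders $Z^{-4},Z^{-6},Z^{-8},Z^{-24},Z^{-48}$. The number of simplices is at most $C\Delta^{-n}$. ∎

The proof also yields a smooth storage function with positive margin. In Step 4, use $\varphi$ in place of $V_C$ and smooth the minimum where its arguments nearly agree. The resulting gradient is a convex combination of the two gradients, so (3) is preserved. By Lemma 5, our examples therefore have smooth, strict storage functions for every $\delta>0$. The lower bounds apply despite this smoothness.

**Corollary 12.** Let $N_n(\delta)$ be the least number of simplices in a combined storage function for $\mathcal G_n$ and $w_\delta$ on $B_4$. There is an absolute constant $C$ such that, for every $n\ge3$,
$$\frac{n-2}{1000}\le\liminf_{\delta\downarrow0}\delta\log N_n(\delta)\le\limsup_{\delta\downarrow0}\delta\log N_n(\delta)\le Cn.$$
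Equivalently, the best gain certified with at most $N$ simplices is $1+\Theta(n/\log N)$ as $N\to\infty$, with absolute implied constants.

**PROOF.** The lower bound is Theorem 7. For the upper bound, take $\mathcal O$ to be the interior of $B_5$. The proof of Lemma 5 gives a storage function with margin $c\delta$ and bound $M$, where $c$ and $M$ do not depend on $n$.

The matrix $\mathbf J_f$ is the direct sum of a fixed $3\times3$ block and $-\mathbf I$, so $\|\mathbf H\|$ and $\|\mathbf H^{-1}\|$ are bounded independently of $n$. The same holds for $\beta$, because $\bar f$ is built from a fixed number of sums, products and inner products. Hence $\chi$ is bounded by an absolute constant, and Theorem 11 gives the claim. ∎

## 6 Numerical example

Consider the three-state system $\mathcal G_3$ and the accuracy $\delta=10^{-5}$. Evaluating (9) shows that a combined storage function needs more than $10^{36}$ simplices, and a polynomial storage function needs degree above $10^{18}$. Each additional state multiplies the lower bound on the number of simplices by more than $10^{36}$. In contrast, the discontinuous function $W$ in Lemma 5 certifies the exact gain with a single formula.

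The constants were not optimized, and (9) gives no information at coarse accuracies such as $\delta=10^{-2}$.

## 7 Conclusion

For systems with a Hurwitz linearization, $\mathbf Q\preceq0$, and a bounded strict storage function vanishing at the origin, the worst-case size of a combined storage function is exponential in the inverse margin. Uniform triangulations attain this order. Adaptive triangulations, elements of higher fixed degree and sharper error bounds can at most improve the constant in the exponent.

These are worst-case results. The examples have exact invariant sets, and their difficult states are not reachable from the origin, although a certificate on a full region must cover them. We do not know whether the same growth occurs for controllable polynomial systems or for polynomial systems with two states.

## Appendix A: Connecting Orbits

The argument below is the path-stretching method for topological horseshoes [16]. We use the fact that a path joining the left and right sides of a square, within the square, meets every such path joining its top and bottom [17].

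**Lemma 13.** Consider (11) with $\phi(0)=\vartheta(0)=0$, and let $m\ge0$ be even. Set $T_0=40\pi/\sqrt{1+1/1600}\in(125,126)$ and $s_m=(m+\frac12)T_0$. There are two families of $3^m$ disjoint closed intervals $I_i,I'_j\subset[-5,5]$ with the following property. For all $i,j$ and each $k\in\{0,1\}$, some solution has $p(\pm s_m)=0$, $q(-s_m)\in I_i$, $q(s_m)\in I'_j$ and
$$(-1)^k\int_{-s_m}^{s_m}\cos q\cos\vartheta\,ds>2.$$

**PROOF.** Integrating the equation for $\phi$ shows that it runs through $[l\pi-\frac\pi2,l\pi+\frac\pi2]$ during the times $|s-lT_0|\le T_0/2$. Call this stage $l$. On an even stage,
$$\int\frac{1-\cos\phi}{10}\,ds\le\frac1{10}\int_{-\pi/2}^{\pi/2}\frac{d\phi}{1+\cos\phi}=0.2,\qquad A_0:=\int\frac{1+\cos\phi}{10}\,ds\ge\frac{T_0}5-0.2>24.$$
Thus $q$ varies by at most $0.2$, and $p$ changes by $A_0\sin q^*$ for some value $q^*$ taken during the stage. On odd stages, $p$ and $q$ exchange roles.

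Call a path in the square $|p|,|q|\le5$ *vertical* if it joins the sides $q=\pm5$, and *horizontal* if it joins the sides $p=\pm5$. For $k=-1,0,1$, a vertical path has a subpath that crosses the strip $|q-k\pi|\le\pi/2$ and lies strictly inside it except at its ends.

Apply an even stage to such a subpath. The image has $|q|\le3\pi/2+0.2<5$. At its two ends, $p$ has changed by more than $24\cos0.2>20$, in opposite directions. An interior subpath is therefore mapped to a horizontal path, which we say has type $k$. The three parameter intervals obtained in this way are disjoint.

Orbits ending on the path of type $k$ have $|p|\le5$ at both ends of the stage, so $|\sin q^*|\le10/24$. This forces $|q^*-k\pi|<0.43$. Throughout the stage, they therefore satisfy
$$(-1)^k\cos q\ge\cos0.63>0.8.\tag{14}$$
In the same way, an odd stage turns a horizontal path into three vertical ones. Both statements also hold in reverse time.

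Start with the segment $p=0$ at time $-s_m$ and apply stages $-m,\dots,-1$. This gives $3^m$ disjoint intervals $I_i$ whose images at time $-T_0/2$ are vertical. After stage $0$, each image contains a horizontal path of type $0$ and one of type $1$.

Likewise, start with $p=0$ at time $s_m$ and apply stages $m,\dots,1$ backward. This gives $3^m$ disjoint intervals $I'_j$ whose images at time $T_0/2$ are vertical. Each of the horizontal paths meets each of these vertical paths.

The orbit through an intersection point has the required endpoints and satisfies (14) on stage $0$. Since $\cos\vartheta(s)=\operatorname{sech}s$, its signed integral is at least $0.8\pi-1.8\cdot4e^{-T_0/2}>2$. ∎
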